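\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*), leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Og}{\mathcal{O}_{\bg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Degree Bounds for Positivstellens\"atze without lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

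\begin{abstract}
Let $f$ be a polynomial of degree $d$ that is positive on a compact basic semialgebraic set. Let $\kappa$ be its condition number and $L$ the {\L}ojasiewicz exponent of the constraints. Heijmans-Kuryatnikova, Vera and Zuluaga bounded the degrees of the Putinar, Schm\"udgen, Krivine--Stengle and extended-Handelman certificates of $f$. Their proof lifts $f$ to a hypercube of higher dimension and invokes three effective Positivstellens\"atze there. We give one short proof of all four bounds that needs neither the lifting nor those three theorems. It rests on a consequence of Bernstein's inequality: a polynomial of degree $k$ within $1/k$ of a nonnegative $1$-Lipschitz function on the hypercube has, after adding $6/k$, a sum-of-squares certificate of degree $\bigO(k)$ and a linear one of degree $\bigO(k^2)$. Two applications of this fact give degree $\bigO((d^2\kappa)^{L})$ for the first two certificates and $\bigO((d^2\kappa)^{2L})$ for the last two, which sharpens each of the four bounds.
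\end{abstract}

\section{Introduction}
\label{sec:intro}

Given constraints $\bg=[g_1,\dots,g_m]$ in $\R[\bx]=\R[x_1,\dots,x_n]$, put $d_\bg:=\max_j\deg g_j$ and
\[
S_\bg:=\{x\in\R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}.
\]
Throughout, $S_\bg$ is nonempty and contained in $[-1,1]^n$. To bound the minimum $p_{\min}$ of a polynomial $p$ over $S_\bg$ from below with error $\varepsilon$, one writes $f=p-p_{\min}+\varepsilon$ in a form that is visibly nonnegative on $S_\bg$. Let $\Sigma$ denote the sums of squares (SOS) in $\R[\bx]$. The usual forms are the elements of the preorder, the quadratic module and the preprime,
\[
\cT(\bg)=\sum_{\alpha\in\{0,1\}^m}\bg^\alpha\,\Sigma,\qquad
\cQ(\bg)=\Sigma+\sum_{j=1}^m g_j\,\Sigma,\qquad
\cR(\bg)=\sum_{\alpha\in\mathbb N^m}\bg^\alpha\,\R_+,
\]
where $\bg^\alpha=\prod_j g_j^{\alpha_j}$. A subscript $r$ restricts every summand to degree at most $r$. Membership in $\cT(\bg)_r$ or $\cQ(\bg)_r$ is a semidefinite program, and membership in $\cR(\bg)_r$ is a linear program. We write $1\pm\bx$ for the list of the $2n$ polynomials $1\pm x_i$, and $1-\bg$ for the list of the $1-g_j$. The following results assert that certificates exist.

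\begin{theorem}\label{thm:qual}
Let $f\in\R[\bx]$ be positive on $S_\bg$.
\begin{enumerate}
\item\label{it:S} {\rm(Schm\"udgen \cite{Schmudgen})} $f\in\cT(\bg)$.
\item {\rm(Putinar \cite{Putinar})} If $M-\|\bx\|_2^2\in\cQ(\bg)$ for some $M\in\R$, then $f\in\cQ(\bg)$.
\item\label{it:KS} {\rm(Krivine--Stengle \cite{Krivine,Marshall})} If $g_1,\dots,g_m$ are at most $1$ on $S_\bg$ and generate the $\R$-algebra $\R[\bx]$, then $f\in\cR(\bg,1-\bg)$.
\item {\rm(Extended Handelman \cite{KVZ})} $f\in\cR(1\pm\bx,\bg)$.
\end{enumerate}
\end{theorem}

An effective version bounds the degree of the certificate in terms of $d=\deg f\ge1$ and the condition number
\[
\kappa:=\frac{\|f\|}{f_{\min}}\ge1,\qquad\text{where}\quad \|f\|:=\max_{[-1,1]^n}|f|,\quad f_{\min}:=\min_{S_\bg}f.
\]
Table~\ref{tab:bounds} lists some of these bounds. The symbol $\Og$ hides a factor that depends only on $\bg$. Such a factor may involve $n$, since every variable occurs in $\bg$.

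\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Degree bound} & \textbf{Positivstellensatz} & \textbf{Reference}\\
\midrule
$\bigO(\kappa^{2.5nL})$, $d$ fixed & Putinar & \cite[Thm.~1.7]{BM}\\
$\bigO(\kappa^{7L+3})$, $d$ fixed & Putinar & \cite[Cor.~3.3]{BMP}\\
$\bigO(\kappa^{1/2}\log^2(2\kappa))$, $d$ fixed & Putinar & \cite[Thm.~1.1]{ZG}\\
$\Og(d^{4L+2}\kappa^{2L})$ & Putinar & \cite[Thm.~4]{HVZ}\\
$\Og(d^{2L}\kappa^{L})$ & Putinar & Theorem~\ref{thm:put}\\
\midrule
$\Og(C(n+m,d+2d_\bg)\,d^{2L}\kappa^{L})$ & Schm\"udgen & \cite[Thm.~6]{HVZ}\\
$\Og(d^{2L}\kappa^{L})$ & Schm\"udgen & Theorem~\ref{thm:sch}\\
\midrule
$e^{\Og(d)}\kappa^{2L}$ & Extended Handelman, Krivine--Stengle & \cite[Thm.~8, Cor.~2]{HVZ}\\
$\Og(d^{4L}\kappa^{2L})$ & Extended Handelman, Krivine--Stengle & Theorem~\ref{thm:lp}\\
\bottomrule
\end{tabular}
\caption{Degree bounds on general sets. Here $L$ is the exponent in~\eqref{eq:loj}, and $C(\cdot,\cdot)$ is a constant from~\cite{LS} that grows with $d$. In \cite{BMP,ZG} the norm of $f$ is taken over other sets containing $S_\bg$.}
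\label{tab:bounds}
\end{table}

The traditional method, developed in \cite{NS,Averkov,BM,BMP}, subtracts from $f$ univariate polynomials in the $g_j$, chosen so that the remainder is positive on a simple set. That remainder has both a large degree and a large condition number, and the bounds applied to it multiply powers of the two. Heijmans-Kuryatnikova, Vera and Zuluaga~\cite{HVZ} keep the degree fixed by adding variables and passing to $f(\bx)+\lambda\|\bu-\bg(\bx)\|_2^2$. They then obtain certificates from three theorems on the hypercube, due to Baldi and Slot~\cite{BS}, Laurent and Slot~\cite{LS}, and de Klerk and Laurent~\cite{dKL}. Tran and Toh~\cite{TT} also reach the exponent $L$ for Schm\"udgen's certificate. For Putinar's, the lifting and the hypercube bound of~\cite{GdKV} give this exponent up to logarithms.

For fixed $d$, the best order in $\kappa$ for the SOS certificates is now known. Zhao and Gan~\cite{ZG} obtain it for Putinar's certificate, using effective Stengle identities, quantifier elimination and rational approximation. Optimal rates for both SOS certificates are announced, with Lean verifications, in~\cite{Opt}. The constants in these statements depend on $d$ or on $f$ in an unspecified way, and the statements do not cover $\cR$. They therefore do not contain the bounds of~\cite{HVZ}.

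\subsection*{Contributions}

We prove the four degree bounds of~\cite{HVZ}, in the stronger form shown in Table~\ref{tab:bounds}, by a single argument in the original variables. The new step is Proposition~\ref{prop:cube}, a hypercube certificate whose degree is governed by the \emph{maximum} of the degree and a condition number, instead of their product. This removes the reason for lifting. We can take the plain penalty $\max\{0,-t\}$ and replace it by its Jackson approximation, with no conditions on the sign or the derivatives of that approximation.

The proposition is an instance of the polynomial kernel method \cite{FF,LS}, which inverts a positive operator. Its two operators are the classical ones of Jackson and Bernstein; kernels of these types produce the certificates in \cite{LS} and \cite{dKL}. We control the inverse by Bernstein's inequality, a familiar device in approximation theory. No eigenvalue estimates or coefficient norms are needed, and the same few lines serve both operators. The general form of the decomposition of $f$ comes from \cite{NS,Averkov,BM}, and the combination of the Markov and {\L}ojasiewicz inequalities comes from \cite{BM,HVZ}.

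Besides the {\L}ojasiewicz inequality, which defines $L$, the only quantitative results we quote are the univariate inequalities of Markov and Bernstein. The Putinar and extended-Handelman bounds use no earlier Positivstellensatz. The other two use Theorem~\ref{thm:qual} for the fixed polynomials $1\pm x_i$ only, as does~\cite{HVZ}. That step needs $S_\bg\subset(-1,1)^n$. The statement of \cite[Cor.~2]{HVZ} allows the closed hypercube, but Example~\ref{ex:boundary} shows that it fails in that generality.

\subsection*{Outline}

Section~\ref{sec:prelim} contains the penalty and the hypercube certificate. Section~\ref{sec:main} combines them into a decomposition of $f$ (Theorem~\ref{thm:split}) and reads off the four bounds. Section~\ref{sec:final} closes with some remarks.

\section{Preliminaries}
\label{sec:prelim}

For a continuous function $\varphi$ on $[-1,1]^n$, let $\|\varphi\|$ be its sup-norm. Let $\Lip(\varphi)$ be its Lipschitz constant \emph{in the angles}, that is, the Lipschitz constant of $\theta\mapsto\varphi(\cos\theta_1,\dots,\cos\theta_n)$ for the $\ell_1$-norm on $\R^n$.

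We use two classical facts \cite[Ch.~4]{DL}. Bernstein's inequality states that $\max|q'|\le d\max|q|$ for a trigonometric polynomial $q$ of degree at most $d$. Markov's inequality states that $\max_{[0,1]}|q'|\le 2d^2\max_{[0,1]}|q|$ for an algebraic polynomial $q$ of degree at most $d$. For $P\in\R[\bx]$ of degree at most $d$ they give
\begin{align}
\Lip(P)&\le d\,\|P\|,\label{eq:bern}\\
\|\nabla P(x)\|_2&\le 2d^2\|P\|\qquad(x\in[-1,1]^n).\label{eq:markov}
\end{align}
For \eqref{eq:bern}, vary one angle at a time. For \eqref{eq:markov}, let $y$ be a unit vector. Markov's inequality on the segments from $x$ to $\pm y$ gives $|\nabla P(x)\cdot(\pm y-x)|\le2d^2\|P\|$, and $\nabla P(x)\cdot y$ is half the difference of these two inner products.

\subsection{Products of nonnegativity certificates}

By the definitions, for $\sigma\in\Sigma$,
\begin{equation}\label{eq:prod}
\cT(\bg)_r\,\cT(\bg)_s\subseteq\cT(\bg)_{r+s},\qquad
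\cR(\bg)_r\,\cR(\bg)_s\subseteq\cR(\bg)_{r+s},\qquad
\sigma\,\cQ(\bg)_r\subseteq\cQ(\bg)_{r+\deg\sigma}.
\end{equation}
A quadratic module need not be closed under products. As in~\cite{BM}, the ball constraint supplies those we need.

\begin{lemma}\label{lem:ball}
If $1-\|\bx\|_2^2\in\cQ(\bg)$, then $\cR(1\pm\bx)\subseteq\cQ(\bg)$.
\end{lemma}
\begin{proof}
The subcone $\Sigma+(1-\|\bx\|_2^2)\Sigma$ of $\cQ(\bg)$ is closed under products. It contains
$2(1\pm x_i)=(1\pm x_i)^2+\sum_{l\ne i}x_l^2+(1-\|\bx\|_2^2)$.
\end{proof}

\subsection{A penalty from the {\L}ojasiewicz inequality}

Let $v(t):=\max\{0,-t\}$ and $G(x):=\max_j v(g_j(x))$. By the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}, there are $L\ge1$ and $c>0$ with
\begin{equation}\label{eq:loj}
\dist(x,S_\bg)^{L}\le c\,G(x)\qquad(x\in[-1,1]^n).
\end{equation}
We fix any such pair, for instance the one used in~\cite{HVZ}. The next lemma is a variant of \cite[Prop.~1]{HVZ}.

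\begin{lemma}\label{lem:pen}
Let $f>0$ on $S_\bg$ and $\Lambda:=c\,(4d^2\kappa)^L$. For every $a\ge1$,
\[
f+\tfrac12f_{\min}(\Lambda G)^a\ \ge\ \tfrac12f_{\min}\qquad\text{on }[-1,1]^n.
\]
\end{lemma}
\begin{proof}
Put $s=4d^2\kappa\dist(x,S_\bg)$. By \eqref{eq:markov}, $f(x)\ge f_{\min}(1-s/2)$. By \eqref{eq:loj}, $s\le1+s^{aL}\le1+(\Lambda G(x))^a$.
\end{proof}

Our proof needs only $a=1$. For completeness we note that $a=2$ gives the lifting theorem \cite[Thm.~2]{HVZ}, with the polynomial $F$ and the constants found there.

\begin{corollary}
Let $\|g_j\|\le1$ for all $j$, and let $T\subseteq[-1,1]^n\times[0,1]^m$ contain $(x,\bg(x))$ for all $x\in S_\bg$. Then $f>0$ on $S_\bg$ if and only if some $F\in\R[\bx,\bu]$ of degree at most $\max\{d,2d_\bg\}$ satisfies $F(\bx,\bg(\bx))=f$ and
\[
0<\tfrac12f_{\min}\le F\le(1+2mc^2)(4d^2\kappa)^{2L}f_{\min}\qquad\text{on }T.
\]
\end{corollary}
\begin{proof}
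If $f>0$ on $S_\bg$, take $F=f+\frac12f_{\min}\Lambda^2\|\bu-\bg\|_2^2$. On $T$ we have $G^2\le\|u-\bg\|_2^2\le4m$ and $f\le\kappa f_{\min}$, so Lemma~\ref{lem:pen} gives the lower bound and the upper bound is immediate. For the converse, evaluate $F$ at $(x,\bg(x))$.
\end{proof}

\subsection{Certificates on the hypercube by smoothing}

\begin{proposition}\label{prop:cube}
Let $P\in\R[\bx]$, let $\varphi\ge0$ be continuous on $[-1,1]^n$, and let $\eta>0$ satisfy $\|P-\varphi\|\le\eta$. Then, for every positive integer $N\ge6n\max\{\deg P,\ \Lip(\varphi)/\eta\}$,
\[
P+6\eta\in\cT(1\pm\bx)_{2nN}\cap\cR(1\pm\bx)_{nN^2}.
\]
\end{proposition}

The proof uses textbook properties of the Jackson and Bernstein operators \cite[Chs.~7 and~10]{DL}, which we verify first.

\begin{lemma}\label{lem:op}
For each integer $N\ge1$ there are linear maps $J_N,B_N:C([-1,1]^n)\to\R[\bx]$ with the following properties, where $K$ stands for either map.
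\begin{enumerate}
\item\label{it:pos} If $\varphi\ge0$, then $J_N\varphi\in\cT(1\pm\bx)_{2nN}$ and $B_N\varphi\in\cR(1\pm\bx)_{nN^2}$.
\item\label{it:deg} $\deg KP\le\deg P$ for every polynomial $P$.
\item\label{it:err} $K1=1$, $\|K\varphi\|\le\|\varphi\|$ and $\|K\varphi-\varphi\|\le\frac{3n}{N}\Lip(\varphi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $n=1$ and $x=\cos\theta$ with $\theta\in[0,\pi]$. Both maps have the form $K\varphi(x)=\E\,\varphi(\cos\Theta)$ for a random angle $\Theta$, so \ref{it:err} follows once $\E|\Theta-\theta|\le3/N$.

\emph{Jackson.} Let $a_j=\max\{0,N-|j|\}$ and $D(z)=\sum_{j\in\mathbb Z}a_je^{\mathrm ijz}$, a real even function. Take $\Theta=\theta+Z$, where $Z$ has density $\beta D^2$ on $[-\pi,\pi]$ and $\beta$ is the normalizing constant. Then
\[
J_N\varphi(x)=\beta\int_0^\pi\varphi(\cos\tau)\,\bigl[D(\tau+\theta)^2+D(\tau-\theta)^2\bigr]\,d\tau .
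\]
For fixed $\tau$ we have $D(\tau\pm\theta)=q_0(x)\pm q_1(x)\sin\theta$ with real polynomials $q_0,q_1$ of degree less than $N$. The bracket is therefore $2q_0^2+2(1-x)(1+x)q_1^2\in\cT(1\pm x)_{2N}$. This gives \ref{it:pos}, because an integral of elements of a finite-dimensional convex cone lies in that cone. As $Z$ is symmetric, $\E\cos j\Theta=\cos j\theta\;\E\cos jZ$. So $J_N$ multiplies each Chebyshev polynomial by a scalar, which gives \ref{it:deg}. Finally, $|Z|\le\frac\pi2|1-e^{\mathrm iZ}|$ and Parseval's identity yield
\[
(\E|Z|)^2\le\E Z^2\le\frac{\pi^2}4\cdot\frac{\sum_j(a_j-a_{j-1})^2}{\sum_ja_j^2}=\frac{\pi^2}{4}\cdot\frac{2N}{(2N^3+N)/3}\le\frac9{N^2}.
\]

\emph{Bernstein.} Let $Y$ be the average of $N^2$ independent random signs, each of mean $x$, and take $\Theta=\arccos Y$. The values of $Y$ have probabilities $2^{-N^2}\binom{N^2}{l}(1+x)^l(1-x)^{N^2-l}$, which gives \ref{it:pos}. The power $Y^j$ is a linear combination of products of at most $j$ distinct signs, which gives \ref{it:deg}. Since the sine is concave and nonnegative on $[0,\pi]$,
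\[
\tfrac12|\Theta-\theta|\sin\theta\le\Bigl|\int_\theta^\Theta\sin z\,dz\Bigr|=|Y-x|,
\qquad\text{while}\qquad
\E|Y-x|\le\sqrt{\operatorname{Var}Y}=\frac{\sin\theta}N .
\]
Hence $\E|\Theta-\theta|\le2/N$. (If $\sin\theta=0$, then $\Theta=\theta$ almost surely.)

For general $n$, draw one angle $\Theta_i$ for each coordinate, independently, and put $K\varphi(x)=\E\,\varphi(\cos\Theta_1,\dots,\cos\Theta_n)$. The kernels multiply, so \ref{it:pos} follows from \eqref{eq:prod}. Property \ref{it:deg} holds on monomials by independence, and the $n$ errors add up to give \ref{it:err}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Let $K$ be $J_N$ or $B_N$. It maps the space $V$ of polynomials of degree at most $\deg P$ into itself. For $q\in V$, Lemma~\ref{lem:op}\ref{it:err} and \eqref{eq:bern} give $\|Kq-q\|\le\frac12\|q\|$, and so $\|q\|\le2\|Kq\|$. Thus $K$ is a bijection of $V$. Choose $q\in V$ with $Kq=P$. Then
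\[
\|q-P\|\le2\|P-KP\|\le4\|P-\varphi\|+2\|\varphi-K\varphi\|\le5\eta .
\]
It follows that $q+6\eta\ge\varphi\ge0$ on $[-1,1]^n$. Now apply Lemma~\ref{lem:op}\ref{it:pos} to $P+6\eta=K(q+6\eta)$.
\end{proof}

\section{Effective Positivstellens\"atze}
\label{sec:main}

We add to $f$ a polynomial approximation of the penalty $\lambda\sum_jv(g_j)$ and subtract it again. The sum is close to a positive Lipschitz function on the hypercube. Each subtracted term comes from a univariate polynomial that is close to zero on $[0,1]$. Proposition~\ref{prop:cube} certifies both, and the margin $f_{\min}$ covers the constants that it adds.

\begin{theorem}\label{thm:split}
Let $\|g_j\|\le1$ for all $j$, and let $f>0$ on $S_\bg$. Put
\[
k:=\bigl\lceil36\,m\max\{1,c\}\,(4d^2\kappa)^L\bigr\rceil,\qquad N:=12\,n\,d_\bg\,k .
\]
Then $f=f_0+\sum_{j=1}^m\psi(g_j)$ for some $f_0\in\R[\bx]$ and $\psi\in\R[t]$ with
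\[
f_0\in\cT(1\pm\bx)_{2nN}\cap\cR(1\pm\bx)_{nN^2},\qquad
\psi\in\cT(t,1-t)_{24k}\cap\cR(t,1-t)_{144k^2}.
\]
\end{theorem}
\begin{proof}
Let $h:=J_kv$, in one variable. By Lemma~\ref{lem:op}, $\deg h\le2k$ and $|h-v|\le3/k$ on $[-1,1]$. Put $\eta:=f_{\min}/24$ and $\lambda:=k\eta/(3m)$, and define
\[
\varphi:=f-12\eta+\lambda\sum_{j=1}^m v(g_j),\qquad
P:=f-12\eta+\lambda\sum_{j=1}^m h(g_j),\qquad
\psi:=\lambda\Bigl(\frac{18}k-h\Bigr).
\]
Since $18m\lambda/k=6\eta$, we have $f=f_0+\sum_j\psi(g_j)$ with $f_0:=P+6\eta$.

We first certify $f_0$. The choice of $k$ gives $\lambda\ge\frac12f_{\min}\Lambda$, so $\varphi\ge0$ by Lemma~\ref{lem:pen} with $a=1$. Also $\|P-\varphi\|\le3m\lambda/k=\eta$. From $k\ge144d^2\kappa$ and \eqref{eq:bern} we get
\[
\deg P\le2kd_\bg,\qquad
\frac{\Lip(\varphi)}\eta\le\frac{d\|f\|+m\lambda d_\bg}{\eta}=24d\kappa+\frac{kd_\bg}3\le2kd_\bg .
\]
So Proposition~\ref{prop:cube} applies with the stated $N$.

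To certify $\psi$, note that $|h|\le3/k$ on $[0,1]$, where $v$ vanishes. Apply Proposition~\ref{prop:cube} in one variable $s$ to the polynomial $-h(\frac{1+s}2)$ and the zero function, with $3/k$ and $12k$ in place of $\eta$ and $N$. Then substitute $s=2t-1$, which turns $1+s$ and $1-s$ into $2t$ and $2(1-t)$, and multiply by $\lambda$.
\end{proof}

For arbitrary $\bg$, choose $\gamma>0$ so that the polynomials $\bar g_j:=\gamma g_j$ satisfy $\|\bar g_j\|\le1/6$. They define the same set and satisfy \eqref{eq:loj} with $L$ and $c/\gamma$. Proposition~\ref{prop:cube} with $P=-\bar g_j$, $\varphi=0$ and $\eta=1/6$ shows that
\begin{equation}\label{eq:upper}
1-\bar g_j\in\cR(1\pm\bx).
\end{equation}
Let $W$ consist of the products of distinct entries of $1\pm\bx$, including the empty product, together with all $\bar g_j$, $1-\bar g_j$ and $\bar g_j(1-\bar g_j)$. This is a finite subset of $\cR(1\pm\bx,\bg)$ that does not depend on $f$. Theorem~\ref{thm:split} for the $\bar g_j$ gives an integer $N=\Og((d^2\kappa)^L)$ such that
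\begin{gather}
f=\sum_{w\in W}\sigma_w\,w\quad\text{with }\sigma_w\in\Sigma,\ \deg\sigma_w\le2nN,\label{eq:sos}\\
f\text{ is a nonnegative combination of products of at most $nN^2$ elements of $W$.}\label{eq:lin}
\end{gather}
For each Positivstellensatz it remains only to check that its cone contains $W$. Below, $C_\bg$ is a constant that depends only on $\bg$.

\subsection{Effective Putinar Positivstellensatz}

\begin{theorem}\label{thm:put}
Assume $1-\|\bx\|_2^2\in\cQ(\bg)$. If $f>0$ on $S_\bg$, then $f\in\cQ(\bg)_r$ for all $r\ge C_\bg(d^2\kappa)^L$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ball} and \eqref{eq:upper}, $\cQ(\bg)$ contains each $1-\bar g_j$ and all products of entries of $1\pm\bx$. It also contains $\bar g_j$, and hence
\[
\bar g_j(1-\bar g_j)=(1-\bar g_j)^2\,\bar g_j+\bar g_j^2\,(1-\bar g_j).
\]
So $W\subseteq\cQ(\bg)_{r_0}$ for some $r_0$ that depends only on $\bg$. By \eqref{eq:sos} and \eqref{eq:prod}, $f\in\cQ(\bg)_{2nN+r_0}$.
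\end{proof}

\subsection{Effective Schm\"udgen Positivstellensatz}

\begin{theorem}\label{thm:sch}
Assume $S_\bg\subset(-1,1)^n$. If $f>0$ on $S_\bg$, then $f\in\cT(\bg)_r$ for all $r\ge C_\bg(d^2\kappa)^L$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:qual}\ref{it:S} gives $1\pm x_i\in\cT(\bg)$, so $\cR(1\pm\bx,\bg)\subseteq\cT(\bg)$. Hence $W\subseteq\cT(\bg)_{r_0}$ for some $r_0$ that depends only on $\bg$. By \eqref{eq:sos} and \eqref{eq:prod}, $f\in\cT(\bg)_{2nN+r_0}$.
\end{proof}

\subsection{Effective extended-Handelman and Krivine--Stengle Positivstellens\"atze}

\begin{theorem}\label{thm:lp}
Let $f>0$ on $S_\bg$ and $r\ge C_\bg(d^2\kappa)^{2L}$.
\begin{enumerate}
\item\label{it:H} We have $f\in\cR(1\pm\bx,\bg)_r$.
\item\label{it:K} If $S_\bg\subset(-1,1)^n$ and $\bg$ is as in Theorem~\ref{thm:qual}\ref{it:KS}, then $f\in\cR(\bg,1-\bg)_r$.
\end{enumerate}
\end{theorem}
\begin{proof}
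We know that $W\subseteq\cR(1\pm\bx,\bg)$. In case \ref{it:K}, Theorem~\ref{thm:qual}\ref{it:KS} gives $1\pm x_i\in\cR(\bg,1-\bg)$, so $W\subseteq\cR(\bg,1-\bg)$ as well. In either cone, the elements of $W$ have certificates of some degree $r_0$ that depends only on $\bg$. By \eqref{eq:lin} and \eqref{eq:prod}, $f$ has one of degree $r_0nN^2$.
\end{proof}

The open hypercube in \ref{it:K} cannot be replaced by the closed one, because \eqref{eq:loj} says nothing about $\bg$ outside $[-1,1]^n$.

\begin{example}\label{ex:boundary}
Let $n=2$ and
\[
\bg=\tfrac14\bigl[\,x_1,\ 1+x_2,\ 1-x_2,\ (1-x_1)\bigl(x_2^2+(1-x_1)^6\bigr)\bigr].
\]
Then $S_\bg=[0,1]\times[-1,1]$, and the hypotheses of Theorem~\ref{thm:qual}\ref{it:KS} hold. On $[-1,1]^2$ we have $\dist(x,S_\bg)=4G(x)$, so $L=1$. For $0<\delta<1$ take $f=1-x_1+\delta/2$, which has $\kappa=1+4/\delta$.

At the complex point $z=(1+\delta,\ \mathrm i\delta^3)$ we have $g_4(z)=0$, and every other entry of $\bg$ and $1-\bg$ has argument in $[-\delta^3,\delta^3]$. If $r\delta^3\le\pi/2$, every element of $\cR(\bg,1-\bg)_r$ therefore has nonnegative real part at $z$. But $f(z)=-\delta/2$. So a certificate for $f$ needs degree $r>\pi/(2\delta^3)$, which is not $\bigO(\kappa^{2L})$ as $\delta\to0$.
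\end{example}

A set that touches the boundary can be moved inside by scaling the variables. Theorem~\ref{thm:lp}\ref{it:K} then applies, with $L$ and $\kappa$ measured on a larger hypercube in the original coordinates.

\section{Final remarks}
\label{sec:final}

The same $f_0$ and $\psi$ serve all four certificates. The exponents $L$ and $2L$ differ only because of Lemma~\ref{lem:op}: to locate an angle within $\bigO(1/N)$, Jackson's operator uses degree $2N$ and Bernstein's uses degree $N^2$. The decomposition also shows that the extended-Handelman bound is attained without any product $g_ig_j$ of two different constraints.

For fixed $d$, Theorems~\ref{thm:put} and~\ref{thm:sch} do not reach the optimal orders in $\kappa$ found in \cite{ZG,Opt}. What they offer is an elementary proof and an explicit polynomial dependence on $d$. We do not know whether the exponent $2L$ in Theorem~\ref{thm:lp} can be lowered.

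\end{document}
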